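# Exact Speed of the Optimizer Trajectory in Time-Varying Fermat–Torricelli Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dynamical system can follow the solution of a time-varying (TV) optimization problem exactly only if it can move as fast as that solution. This paper determines how fast the minimizer of a weighted sum of distances to moving points and balls can move, including the instants when several sets meet at the minimizer. First, under a non-collinearity assumption, we give a necessary and sufficient condition for the minimizer to be locally Lipschitz in the positions of the sets. If it fails, some continuously differentiable motion has an optimizer trajectory of infinite length. Next, we compute the exact Lipschitz modulus at every collision of points at the minimizer, for all weights and in every dimension $n\ge2$. For unit weights, let $f$ be the net pull of the remaining points. The modulus is $2/\min\{f,\sqrt{4-f^2}\}$ for two colliding points, $2/(1-f)$ for three with $f<1$, and infinite otherwise. Finally, we show that a fixed-time prediction-correction system passes through all collisions when the velocities have bounded variation.

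## I. Introduction

The Fermat–Torricelli point minimizes the sum of distances to given sites. It is a basic model in facility location, and it appears in statistics as the geometric median. In the extended Fermat–Torricelli problem (eFTP), the sites are convex sets [2]. When the sites are vehicles or mobile users, the minimizer traces an optimizer trajectory that has to be tracked.

Raveendran, Mahindrakar and Vaidya [1] formulated the TV eFTP and applied fixed-time prediction-correction dynamics to it, with data that are continuously differentiable in time. To obtain a smooth objective, they replaced the distances by their squares. For point sites this replaces the Fermat–Torricelli point by the centroid, which is never faster than the fastest site. We ask what happens without the replacement. *How much faster than the sites can the true minimizer move, and when can it be tracked exactly at all?*

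In mobile facility location, the Fermat–Torricelli point is known to be unstable near collinear configurations, where uniqueness is lost [3]. For non-collinear points, the quadratic growth bound of Minsker and Strawn [4] implies Hölder continuity, which does not bound the speed. Drezner [5] computed sensitivities where the objective is smooth at the minimizer. The tracking law of [6] treats sites that share one constant velocity.

Parametric optimization supplies sufficient conditions for Lipschitz dependence. For smooth programs these include linear independence of the active constraints, with explicit bounds in [7], and constant rank conditions [8], [9]. An example of Robinson [10] shows that Slater's condition is not enough; see the survey [11]. For second-order cone programs, strong regularity is characterized in [12], but it forces the multipliers to be unique. When several points meet at the minimizer, the objective is nonsmooth there and the multipliers are in general not unique, so these results do not apply.

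This paper makes three contributions. Theorem 1 gives a condition that is both necessary and sufficient for bounded speed in the eFTP with points and balls. Theorem 2 gives the exact speed ratio at every collision of points, with no nondegeneracy assumption. It implies that the Fermat point of a triangle moves at most twice as fast as the fastest vertex, and it identifies all weights for which non-collinearity guarantees bounded speed. Proposition 1 complements these results with a fixed-time system for the unsquared problem. We take the problem and the form of the correction term from [1], but use none of its theorems.

## II. Notations and Math Preliminaries

### A. Notations

Throughout, $n\ge2$ and $\|\cdot\|$ is the Euclidean norm on $\mathbb R^n$. For $v=(v_1,\dots,v_m)\in(\mathbb R^n)^m$ we put $\|v\|_\infty=\max_i\|v_i\|$. Linear maps $(\mathbb R^n)^m\to\mathbb R^n$ carry the induced norm. For unit vectors $u,u'$, the angle between the lines they span is $\theta(u,u')=\arccos|u^\top u'|$. The vectors are *parallel* if this angle is zero. The letters $C$ and $\delta$ denote positive constants that may change between lines.

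### B. Geometric preliminaries

We use three standard facts.

- **(F1)** Nonnegative numbers are the side lengths of a closed polygon in $\mathbb R^n$ if and only if each is at most the sum of the others. If they are positive and all these inequalities are strict, the polygon can be chosen not to lie in a line.
- **(F2)** For $w,w'>0$, the map $(u,u')\mapsto wu+w'u'$ on pairs of unit vectors is a submersion at every non-parallel pair, because $u^\perp+u'^\perp=\mathbb R^n$.
- **(F3)** A semialgebraic map on an open semialgebraic set is $C^1$ outside the zero set of some nonzero polynomial [13].

Weighted least-squares solutions of linear equations are bounded independently of the weights [14]. The next lemma is a sharp bound of this kind for lines in $\mathbb R^n$.

**Lemma 1.** *Let $u_1,\dots,u_k$, $k\ge2$, be unit vectors with $\theta(u_i,u_j)\ge\theta>0$ for $i\ne j$. Let $P_i=I-u_iu_i^\top$, $\kappa_i>0$ and $\|v_i\|\le1$. If $\sum_i\kappa_iP_i(z-v_i)=g$, then*
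$$\|z\|\le\frac1{\sin(\theta/2)}+\frac{\|g\|}{(1-\cos\theta)\min_i\kappa_i}.$$

See Appendix A for the proof.

## III. Problem Statement

Fix weights $w_i>0$ and radii $\rho_i\ge0$ for $i=1,\dots,m$. The site $\Omega_i$ is the closed ball with centre $c_i$ and radius $\rho_i$. It is a point if $\rho_i=0$. For a *configuration* $c=(c_1,\dots,c_m)$, the eFTP is
$$\min_{x\in\mathbb R^n}\ \Phi(x,c)=\sum_{i=1}^m w_i\max\{\|x-c_i\|-\rho_i,\,0\}.\tag{1}$$
In the TV problem, $c$ depends on $t$. The set $S(c)$ of minimizers is nonempty and convex. The map $S$ is locally bounded, and its graph is closed and semialgebraic. Where $S$ is single-valued we write $S=\{X\}$, and $X$ is continuous there.

Put $r_i=\|x-c_i\|$. For $r_i>0$, put $\nu_i=(x-c_i)/r_i$ and $P_i=I-\nu_i\nu_i^\top$. By the subdifferential sum rule (see [2]), $x\in S(c)$ if and only if
$$\sum_iw_iu_i=0\tag{2}$$
for some vectors $u_i$ satisfying
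$$\begin{aligned}&u_i=\nu_i&&\text{if }r_i>\rho_i,\qquad& &u_i=\lambda_i\nu_i,\ \lambda_i\in[0,1]&&\text{if }r_i=\rho_i>0,\\&u_i=0&&\text{if }r_i<\rho_i,& &\|u_i\|\le1&&\text{if }r_i=\rho_i=0.\end{aligned}\tag{3}$$
As in the classical mechanical model of the problem, (2) is a balance of forces.

**Definition 1.** The *speed ratio* $\ell(c)$ is the infimum of the numbers $L$ for which $c$ has a neighbourhood $N$ with
$$\|x-x'\|\le L\|b-b'\|_\infty\quad\text{for all }b,b'\in N,\ x\in S(b),\ x'\in S(b').$$
If there is no such $L$, then $\ell(c)=\infty$.

Thus $\ell(c)$ is the worst ratio between the speed of the optimizer and that of the fastest site, over motions arbitrarily close to $c$. Translating all sites shows that $\ell(c)\ge1$.

Given $x^\star\in S(c)$, evaluate $r_i$ and $\nu_i$ at $(x^\star,c)$ and define
$$O=\{i:r_i>\rho_i\},\qquad B=\{i:r_i=\rho_i>0\},\qquad K=\{i:r_i=\rho_i=0\}.$$
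These index the sites that miss $x^\star$, the balls whose boundary contains $x^\star$, and the points located at $x^\star$.

**Assumption 1.** Two of the vectors $\nu_i$, $i\in O$, are not parallel.

For point sites, this holds whenever the sites are not collinear. It makes $\Phi(\cdot,b)$ strictly convex on a fixed ball around $x^\star$ for all $b$ near $c$. Hence $S$ is single-valued near $c$.

Call a configuration $b$ *regular* if, on a neighbourhood of $b$, the map $S$ is single-valued, $X$ is $C^1$, and each $r_i-\rho_i$ has constant sign ($-$, $0$ or $+$). Here $r_i$ is evaluated at the minimizer. Call $b$ *pinned* if $X(b)$ is one of its point sites.

**Lemma 2.**

*(a) If $S$ is single-valued near $c$, then $\ell(c)=\limsup\|DX(b)\|$ as $b\to c$ through regular configurations.*

*(b) Let $b$ be regular and $z=DX(b)v$. If $b$ is pinned, then $z=v_i$ for some $i$. Otherwise the vectors $\nu_j$, $j\in J=\{j:r_j=\rho_j\}$, are linearly independent, and*
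$$\nu_j^\top(z-v_j)=0\quad(j\in J),\tag{4}$$
$$\sum_i\kappa_iP_i(z-v_i)\in\operatorname{span}\{\nu_j:j\in J\},\qquad\kappa_i=\frac{w_i\|u_i\|}{r_i}.\tag{5}$$
*Indices with $r_i<\rho_i$ are omitted from the sum.*

*(c) Suppose (2) and (3) hold at $(x,b)$, where $x$ is not a point site. Suppose also that the $\nu_j$ with $r_j=\rho_j$ are independent and have $0<\lambda_j<1$, and that two of the $\nu_i$ with $r_i>\rho_i$ are not parallel. Then $b$ is regular.*

The proof is in Appendix B. If $z_0$ is any solution of (4), then $\eta=z-z_0$ is orthogonal to the span in (5). Therefore
$$\sum_i\kappa_i\|P_i\eta\|^2=\sum_i\kappa_i\,\eta^\top P_i(v_i-z_0).\tag{6}$$

It is classical that sliding a point site along its ray from the minimizer leaves the minimizer unchanged [15]. Sliding does change the derivative, and this gives our lower bounds.

**Lemma 3.** *Let $(x,b)$ be as in Lemma 2(c), and let $A$ be a nonempty set of indices of point sites. Suppose that $\sum_{i\in A}P_i$ is positive definite on $\{\nu_j:j\in J\}^\perp$. Let $z_0$ solve (4) and satisfy $P_i(z_0-v_i)=0$ for $i\in A$. As the sites in $A$ slide along their rays towards $x$, the configuration stays regular and $DXv\to z_0$.*

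*In particular, if $J=\emptyset$, $A=\{i,j\}$ and $\theta=\theta(\nu_i,\nu_j)>0$, then $\liminf\|DX\|\ge1/\sin(\theta/2)$.*

**Lemma 4.** *Suppose $S$ is single-valued near $c$ and $\ell(c)=\infty$. Then there is a $C^1$ motion, starting from rest at $c$, whose optimizer trajectory has infinite length on every interval $[0,\tau]$, $\tau>0$.*

These lemmas are proved in Appendices C and D. Carathéodory, Filippov and Krasovskii solutions are absolutely continuous, so none of them can coincide with the trajectory in Lemma 4. Since the motion starts from rest, it can also be delayed beyond any settling time.

## IV. Bounded Speed in the TV Extended Fermat–Torricelli Problem

We proceed in three steps:

- List the force balances that can arise as limits from nearby configurations.
- Bound the derivative of the minimizer when none of them is degenerate.
- Turn each degenerate balance into nearby configurations with arbitrarily large derivative.

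**Definition 2.** An *equilibrium* at $(x^\star,c)$ is a pair $(J,u)$, with $J\subseteq B$ and $|J|\le n$, such that $u$ satisfies (2), (3) and
$$\|u_i\|=1\quad(i\in K),\qquad\lambda_j\in\{0,1\}\quad(j\in B\setminus J).$$
It is *degenerate* if one of the following holds:

- **(D1)** The vectors $\nu_j$, $j\in J$, are linearly dependent.
- **(D2)** $J\ne\emptyset$, and some $u_i$, $i\in K$, is orthogonal to every $\nu_j$, $j\in J$.
- **(D3)** $J=\emptyset$, and two of the vectors $u_i$, $i\in K$, are parallel.

**Theorem 1.** *Under Assumption 1, the following are equivalent:*

1. *$\ell(c)<\infty$.*
2. *No equilibrium at $(x^\star,c)$ is degenerate.*
3. *For every $C^1$ motion starting at $c$, the optimizer trajectory has finite length on some initial interval.*

*Proof.* Statement 1 clearly implies 3, and Lemma 4 gives the converse.

*2 implies 1.* Suppose $\ell(c)=\infty$. By Lemma 2(a), there are sequences of regular configurations $b\to c$ and directions $\|v\|_\infty\le1$ along which $z=DX(b)v$ satisfies $\|z\|\to\infty$. We suppress the sequence index.

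Eventually $b$ is not pinned. Pass to a subsequence along which the signs of $r_i-\rho_i$ are fixed and the vectors $u_i$ converge. By Lemma 2(b), $|J|\le n$. The limit is therefore an equilibrium at $(x^\star,c)$, and it is not degenerate.

The weights $\kappa_i$ tend to infinity for $i\in K$ and are bounded for $i\notin K$. Assumption 1 gives $\sum_{i\in O}\kappa_iP_i\succeq\delta I$. We distinguish three cases.

(i) *$J\ne\emptyset$ or $K=\emptyset$.* Since (D1) fails in the limit, (4) has a bounded solution $z_0$. The vector $\eta=z-z_0$ is orthogonal to every $\nu_j$, $j\in J$. Eventually $\|P_i\eta\|\ge\delta\|\eta\|$ for each $i\in K$, since otherwise a limit of $\eta/\|\eta\|$ would give (D2). Hence (6) yields
$$\delta\Big(1+\sum_{i\in K}\kappa_i\Big)\|\eta\|^2\le C\Big(1+\sum_{i\in K}\kappa_i\Big)\|\eta\|.$$

(ii) *$J=\emptyset$ and $K=\{i\}$.* Take $z_0=v_i$. The only unbounded weight then drops out of the right side of (6), so $\delta\|\eta\|^2\le C\|\eta\|$.

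(iii) *$J=\emptyset$ and $|K|\ge2$.* Let $\theta$ be the least of the angles $\theta(\nu_i,\nu_j)$ at $b$, over distinct $i,j\in K$. It stays away from zero because (D3) fails in the limit. Apply Lemma 1 to the terms of (5) indexed by $K$, with $g=-\sum_{i\notin K}\kappa_iP_i(z-v_i)$. This gives
$$\|z\|\le\frac1{\sin(\theta/2)}+o(1)\,(1+\|z\|).\tag{7}$$

In each case $z$ is bounded, which is a contradiction.

*1 implies 2.* Let $(J,u)$ be a degenerate equilibrium, and set $\nu_i=u_i$ for $i\in K$. For small $\varepsilon>0$, move each $\lambda_j$, $j\in J$, into $(0,1)$ by at most $\varepsilon$. Turn some of the directions indexed by $J\cup K$ by at most $\varepsilon$, as specified below. By (F2) and Assumption 1, we can restore (2) by turning two of the directions indexed by $O$ by amounts that tend to zero with $\varepsilon$.

Denote the new directions by $\nu_i'$. Put $b_i=x^\star-r_i'\nu_i'$, where
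$$r_i'=\begin{cases}r_i,&i\in O\cup J,\\ \varepsilon,&i\in K,\\ \rho_i+\varepsilon,&i\in B\setminus J,\ \lambda_i=1,\\ \rho_i-\varepsilon,&i\in B\setminus J,\ \lambda_i=0,\end{cases}\tag{8}$$
and leave all other centres unchanged. Then $b\to c$ as $\varepsilon\to0$, and $x^\star\in S(b)$. If the $\nu_j'$, $j\in J$, are independent, then $b$ is regular by Lemma 2(c). Components of $v$ not specified below are zero.

In case (D1), write $\sum_{j\in J}\alpha_j\nu_j=0$ with $\sum_j|\alpha_j|=1$. Since $|J|\le n$, we can choose the $\nu_j'$ independent. For $v_j=\operatorname{sign}(\alpha_j)\nu_j'$, equation (4) gives $z^\top\sum_j\alpha_j\nu_j'=1$. Hence $\|z\|\ge1/\varepsilon$.

In case (D2), we may assume that (D1) fails. Keep the $\nu_j$, $j\in J$, and fix $l\in J$. For the index $i$ in (D2), set
$$\nu_i'=u_i\cos\varepsilon+\nu_l\sin\varepsilon,\qquad z_0=\nu_i'/\sin\varepsilon,\qquad v_j=\nu_l\quad(j\in J).$$
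Then $z_0$ solves (4) and is parallel to $\nu_i'$. Moreover, $\nu_i'$ is not orthogonal to $\nu_l$. Lemma 3 with $A=\{i\}$ gives derivatives $DXv$ whose norms approach $1/\sin\varepsilon$.

In case (D3), turn one of the two parallel vectors by $\varepsilon$. The last part of Lemma 3 gives the lower bound $1/\sin(\varepsilon/2)$.

Letting $\varepsilon\to0$ shows that $\ell(c)=\infty$ in every case. ∎

**Remark 1.** The criterion involves only the weights, the directions and the index sets $O$, $B$, $K$. The distances to the remote sites and the curvatures of the balls do not enter.

## V. Exact Speed at Collisions of Points

In this section all radii are zero, and Assumption 1 is not imposed. An equilibrium is now a choice of unit vectors $u_i$, $i\in K$, with
$$\sum_{i\in K}w_iu_i+F=0,\qquad F=\sum_{i\in O}w_i\nu_i.$$
For $|K|\ge2$, let $\theta^\star$ be the least value of $\theta(u_i,u_j)$ over all equilibria and all distinct $i,j\in K$. The minimum is attained by compactness. If there is no equilibrium, put $\theta^\star=\pi$.

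**Theorem 2.** *Let $c$ be any configuration of points, and suppose at least two of them lie at $x^\star\in S(c)$. Then*
$$\ell(c)=\frac1{\sin(\theta^\star/2)},\tag{9}$$
*where the right side is $\infty$ if $\theta^\star=0$.*

*Proof. Upper bound.* We may assume $\theta^\star>0$. Consider any sequence $(x,b)\to(x^\star,c)$ in which $x\in S(b)$ is not a site. Every limit of the directions at $(x,b)$ is an equilibrium. Hence no such sequence exists if $\theta^\star=\pi$, and otherwise
$$\liminf\ \min_{i\ne j\in K}\theta(\nu_i,\nu_j)\ge\theta^\star.\tag{10}$$

We first check uniqueness. Suppose $S(b)$ is not a singleton. The points that are interior to a segment of $S(b)$ and are not sites are then dense in $S(b)$. At such a point the Hessian $\sum_i\kappa_iP_i$ is singular, so all directions are parallel. Taking $b=c$, the preceding paragraph shows that $S(c)=\{x^\star\}$. Minimizers of nearby configurations therefore tend to $x^\star$, and the same argument shows that $S$ is single-valued near $c$.

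Now let $b\to c$ through regular configurations. If $b$ is pinned, then $\|DX(b)\|=1$. Otherwise the derivation of (7) applies, and (10) gives $\limsup\|DX(b)\|\le1/\sin(\theta^\star/2)$. Lemma 2(a) completes the upper bound.

*Lower bound.* For $\theta^\star=\pi$, use $\ell(c)\ge1$. For $0<\theta^\star\le\pi/2$, take an equilibrium and a pair $i,j$ attaining $\theta^\star$. Form (8) without turning any direction, apply Lemma 3 with $A=\{i,j\}$, and let $\varepsilon\to0$.

For $\theta^\star=0$, take an equilibrium in which $u_i$ and $u_j$ are parallel, with $i,j\in K$. If two of the other $m-2$ vectors are not parallel, use them in (F2) and argue as in case (D3) above.

Otherwise the other vectors are all parallel to one unit vector $e$. If $w_iu_i+w_ju_j\ne0$, then (2) forces $u_i$ and $u_j$ to be parallel to $e$ as well. If this sum is zero, then $w_i=w_j$, and we may replace $(u_i,u_j)$ by $(e,-e)$. In both cases, (8) is a collinear configuration whose minimizer $x^\star$ is not a site. The objective is then constant along that line near $x^\star$. So $S$ fails to be single-valued arbitrarily near $c$, and $\ell(c)=\infty$. ∎

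Formula (9) can be evaluated explicitly. Number the colliding points $1,\dots,k$ so that $w_1\ge\dots\ge w_k$. Put $f=\|F\|$ and
$$G_{ij}(d)=\left(\frac{4w_iw_j}{\min\{(w_i+w_j)^2-d^2,\ d^2-(w_i-w_j)^2\}}\right)^{1/2},$$
with the value $\infty$ when the denominator vanishes.

**Corollary 1.** *In the setting of Theorem 2, $\ell(c)=1$ if $f<w_1-w_2-\dots-w_k$. Otherwise*
$$\ell(c)=\begin{cases}G_{12}(f),&k=2,\\ \max G_{ij}(w_l\pm f),&k=3\text{ and }f<w_2+w_3-w_1,\\ \infty,&\text{in all other cases},\end{cases}$$
*where the maximum is over both signs and over $\{i,j,l\}=\{1,2,3\}$. For unit weights, the values are as follows.*

| Points at the minimizer | Speed ratio $\ell(c)$ |
|---|---|
| two | $2/\min\{f,\sqrt{4-f^2}\}$ |
| three, with $f<1$ | $2/(1-f)$ |
| three, with $f\ge1$ | $\infty$ |
| four or more | $\infty$ |

*Proof.* Equilibria are closed polygons with side lengths $f,w_1,\dots,w_k$, rotated so that the first side is $F$. Optimality gives $f\le w_1+\dots+w_k$. By (F1), there is no equilibrium exactly when $f<w_1-w_2-\dots-w_k$. Assume from now on that one exists.

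For $d=\|w_iu_i+w_ju_j\|$, the law of cosines gives
$$G_{ij}(d)=\frac1{\sin(\theta(u_i,u_j)/2)}.$$
If $k=2$, then $d=f$, which proves the first case.

If $k\ge3$, merge the two lightest sides into one side of length $w_{k-1}+w_k$. The only new polygon inequality is
$$w_{k-1}+w_k\le f+w_1+\dots+w_{k-2}.$$
It always holds for $k\ge4$, and it holds for $k=3$ when $f\ge w_2+w_3-w_1$. In these cases some equilibrium has $u_{k-1}=u_k$, so $\theta^\star=0$.

In the remaining case, $d=\|F+w_lu_l\|$ ranges over $[w_l-f,w_l+f]$ as $u_l$ varies. This interval lies in $(|w_i-w_j|,w_i+w_j)$, so each of its values occurs at an equilibrium. The maximum of $G_{ij}$ on it is attained at an endpoint. ∎

**Corollary 2.**

*(a) For three points with equal weights, $\|X(b)-X(b')\|\le2\|b-b'\|_\infty$ for all $b,b'$. The constant $2$ is best possible.*

*(b) Let $m\ge3$. The speed ratio is finite at every non-collinear configuration if and only if $m=3$, or $m=4$ and the weights are equal, or one weight is at least the sum of the others.*

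*Proof.* (a) Since $S(sb)=sS(b)$ for $s>0$, the global Lipschitz constant is $\ell(0)$. Apply Corollary 1 with $k=3$ and $f=0$.

(b) By Theorem 1, a non-collinear configuration with $\ell=\infty$ yields unit vectors satisfying (2), of which two are parallel and the other $m-2$ are not all parallel. Conversely, given such vectors, put the two corresponding sites at the origin and the others at $-u_i$. This configuration is non-collinear, and (D3) holds at its minimizer $0$.

Such vectors do not exist for $m=3$. For four equal weights, (2) forces the second pair to be parallel whenever the first is. If one weight is at least the sum of the others, then (2) forces all the unit vectors to be parallel.

In every other case, merge the two smallest weights. The resulting $m-1$ lengths satisfy the polygon inequalities strictly, so by (F1) they form a closed polygon that is not contained in a line. Its $m-2$ unmerged sides cannot all be parallel. Splitting the merged side gives the required vectors. ∎

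**Remark 2.** In the plane, the three cases of Corollary 2(b) all have classical explicit solutions. They are the weighted triangle, Fagnano's four-point problem, and the majority rule of [16].

## VI. Fixed-Time Tracking Through Collisions

At a degenerate configuration, Theorem 1 rules out exact tracking of all $C^1$ motions. We now show that exact tracking is possible for smoother motions, although the speed may be unbounded.

**Assumption 2.** For every $t\ge0$ and $x\in\mathbb R^n$, two of the vectors $x-c_i(t)$ with $x\notin\Omega_i(t)$ are not parallel.

For points, this says that the sites are never collinear. For $\alpha>0$ and $0<\gamma<1$, consider
$$y(t)\in\partial_x\Phi(x(t),c(t)),\qquad\dot y=-\alpha\,y/\|y\|^\gamma,\tag{11}$$
with $\dot y=0$ at $y=0$. Using a subgradient as a state in a Newton flow is an idea of Attouch and Svaiter [17]. Where $\Phi$ is smooth, differentiating (11) gives the unconstrained form of the finite-time system in [1]:
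$$\dot x=-(\nabla_{xx}\Phi)^{-1}\big(\nabla_{xt}\Phi+\alpha\nabla_x\Phi/\|\nabla_x\Phi\|^\gamma\big).$$

**Proposition 1.** *Let Assumption 2 hold, and let $c$ be $C^1$ with $\dot c$ of locally bounded variation. Put $W=\sum_iw_i$. For every $x(0)$ and every $y(0)\in\partial_x\Phi(x(0),c(0))$, system (11) has a unique locally absolutely continuous solution. It satisfies $x(t)=X(c(t))$ for all $t\ge T_{\max}=W^\gamma/(\alpha\gamma)$.*

*Proof.* Assumption 2 and (3) give $\|y(0)\|<W$. The equation for $y$ has a unique forward solution. Along it, $\|y\|^\gamma$ decreases at rate $\alpha\gamma$ until it vanishes, which happens before $T_{\max}$.

The inclusion in (11) says that $x(t)$ minimizes $\Phi(x,c(t))-y(t)^\top x$. This function is strictly convex, and it is coercive uniformly on bounded time intervals. Thus $x(t)$ is uniquely defined and continuous, and it equals $X(c(t))$ once $y=0$. It remains to prove absolute continuity, which we do by difference quotients.

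Write $y=\sum_iw_iu_i$ with $u_i$ as in (3). Divide $[0,T]$ into steps of length $h$, and let $\Delta$ denote the increment over one step. For small $h$,
$$\sum_iw_i\,\Delta u_i^\top(\Delta x-\Delta c_i)\ge\delta\|\Delta x\|^2-Ch^2.\tag{12}$$
Indeed, every term is nonnegative by convexity. The two terms supplied by Assumption 2 have the form $(\Delta x-\Delta c_i)^\top H_i(\Delta x-\Delta c_i)$, where $H_i\succeq0$ is an averaged Hessian. Each is at least $\frac12\Delta x^\top H_i\Delta x-\Delta c_i^\top H_i\Delta c_i$. By compactness, the pair can be chosen at every step so that these matrices are uniformly bounded and their sum is uniformly positive definite.

The left side of (12) equals $\Delta y^\top\Delta x-\sum_iw_i\Delta u_i^\top\Delta c_i$, and $\|\Delta y\|\le Ch$. Since $\|u_i\|\le1$, summation by parts gives
$$\Big|\sum_{\text{steps}}\Delta u_i^\top\Delta c_i\Big|\le h\Big(2\max_{[0,T]}\|\dot c_i\|+\operatorname{Var}_{[0,T]}\dot c_i\Big).$$
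Summing (12) and applying Young's inequality yields $\sum_{\text{steps}}\|\Delta x\|^2/h\le C$. The piecewise linear interpolants of $x$ are therefore bounded in $H^1(0,T)$. They converge uniformly to $x$, so $x\in H^1(0,T)$. ∎

### A. Examples

**Example 1.** Consider disks of positive radius in the plane, as in [1], under Assumption 1. Here $K=\emptyset$, so only (D1) can occur, and it requires two of the circles to be tangent at $x^\star$. The speed ratio is therefore finite however many circles pass through $x^\star$, provided no two are tangent there. If exactly two pass through $x^\star$, then $J=B$ gives an equilibrium. In that case $\ell(c)=\infty$ if and only if the two circles are tangent at $x^\star$.

**Example 2.** Take five points of unit weight,
$$c_{1,2}(t)=(0,\pm t),\qquad c_3=(1,0),\qquad c_{4,5}=(\cos\varphi,\pm\sin\varphi),$$
with $\pi/3\le\varphi\le2\pi/3$. At $t=0$ the minimizer is the origin, with $k=2$ and $f=1+2\cos\varphi$. By symmetry, the optimizer trajectory is $(\xi(t),0)$. For small $t\ne0$, stationarity reads
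$$\frac{2\xi}{\sqrt{\xi^2+t^2}}=f+o(1),\qquad\text{so}\qquad\frac{\xi(t)}{|t|}\to\frac f{\sqrt{4-f^2}}.$$
The ratio of this speed to the value in Corollary 1 tends to $1$ as $f\to2$. At $\varphi=\pi/3$, uniform straight-line motion of non-collinear sites already gives unbounded optimizer speed.

At $\varphi=2\pi/3$ we have $f=0$, so the optimality condition $f\le2$ holds with the largest possible margin. This particular motion leaves the optimizer at rest. Nevertheless $\ell(c(0))=\infty$, and another $C^1$ motion from the same configuration cannot be tracked exactly.

## VII. Discussions and Future Work

We have characterized, under Assumption 1, the configurations of points and balls near which the eFTP optimizer has bounded speed. These are exactly the configurations from which every $C^1$ motion initially gives an optimizer trajectory of finite length. For colliding points we have found the exact speed ratio, which depends on neither the dimension nor the distances to the other sites.

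For balls, we have determined when the ratio is finite but not its value, and we have not treated the case where Assumption 1 fails. Sets with corners, such as the lens used in [1], are a natural next case.

## Appendix A: Proof of Lemma 1

Since $P_1+P_2\succeq(1-\cos\theta)I$, the inverse of $\sum_i\kappa_iP_i$ has norm at most $1/((1-\cos\theta)\min_i\kappa_i)$. By linearity, it suffices to treat $g=0$. Put $s=\sin(\theta/2)$ and suppose that $s\|z\|>1$.

If every line $\mathbb Ru_i$ makes an angle of at least $\theta/2$ with $z$, then $\|P_iz\|>1$ for all $i$. Hence
$$z^\top P_i(z-v_i)\ge\|P_iz\|(\|P_iz\|-1)>0$$
for all $i$, which contradicts $z^\top g=0$.

Otherwise, after renumbering and changing a sign, the angle between $z$ and $u_1$ is less than $\theta/2$. For $i\ne1$, the nonzero vector $p_i=P_iu_1$ makes the angle $\pi/2-\theta(u_1,u_i)\le\pi/2-\theta$ with $u_1$. Its angle with $z$ is thus less than $\pi/2-\theta/2$. Therefore
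$$u_1^\top P_i(z-v_i)=p_i^\top(z-v_i)\ge\|p_i\|(s\|z\|-1)>0.$$
Since $u_1^\top P_1=0$, this contradicts $u_1^\top g=0$. ∎

## Appendix B: Proof of Lemma 2

(a) The inequality $\ell(c)\ge\limsup\|DX(b)\|$ is immediate. For the converse, apply (F3) to $X$ and to the signs of $r_i-\rho_i$ on a small ball around $c$. The non-regular configurations in this ball lie in the zero set $Z$ of a nonzero polynomial.

A segment with an endpoint outside $Z$ meets $Z$ in finitely many points. Since $X$ is continuous, a bound $\|DX\|\le L$ at the regular configurations of the ball gives the Lipschitz bound $L$ along every such segment. By density and continuity, it holds along all segments in the ball.

(b) If $b$ is pinned at the site $i$, then $X(b')=b_i'$ for all $b'$ near $b$, so $z=v_i$. Otherwise, differentiating the identities $r_j=\rho_j$ gives (4). Since (4) is solvable for every $v$, the $\nu_j$ are independent. The multipliers $\lambda_j$ are therefore determined by (2) and are $C^1$ near $b$. The derivative of $\nu_i$ in the direction $v$ is $P_i(z-v_i)/r_i$, so differentiating (2) gives (5).

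(c) Consider (2), together with $r_j=\rho_j$ for $j\in J$, as equations in $x$ and $(\lambda_j)_{j\in J}$. Their Jacobian is invertible, because $\sum_i\kappa_iP_i\succ0$ and the $\nu_j$ are independent. The implicit function theorem gives a $C^1$ solution near $b$. All strict inequalities persist, so this solution satisfies (3) with the same signs and is a minimizer. It is the only minimizer, because the objective is convex and is strictly convex near $x$. ∎

## Appendix C: Proof of Lemma 3

Sliding changes neither the directions nor the multipliers, so Lemma 2(c) continues to apply. The weights $\kappa_i$ with $i\in A$ tend to infinity, and all others stay fixed. The terms with $i\in A$ vanish on the right side of (6). Hence
$$\delta\,\big(\min_{i\in A}\kappa_i\big)\,\|\eta\|^2\le C\|\eta\|,$$
and $\eta\to0$.

For the last claim, take $z_0$ of length $1/\sin(\theta/2)$ along the bisector of the angle $\theta$ between the two lines. Put $v_i=P_iz_0$, $v_j=P_jz_0$, and set the other components of $v$ to zero. Then $\|v\|_\infty=1$ and $P_i+P_j\succ0$, so the first claim applies. ∎

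## Appendix D: Proof of Lemma 4

For each large integer $q$, choose distinct configurations $b,b'$ within $4^{-q}$ of $c$ such that
$$\|X(b)-X(b')\|\ge4^q\|b-b'\|_\infty.$$
Form the polygonal loop that goes from $c$ to $b$, makes $\lceil4^{-q}/\|b-b'\|_\infty\rceil$ round trips to $b'$, and returns to $c$. Its length is at most $8\cdot4^{-q}$, while its image under $X$ has length at least $2$.

Traverse this loop in a $C^1$ manner during $[2^{-q},2^{1-q}]$, stopping at each vertex, with speed at most $16\cdot2^{-q}$. Let the configuration equal $c$ at all other times. The speed tends to zero as $t\to0$, so the motion is $C^1$ and starts from rest. Every interval $[0,\tau]$ contains infinitely many of the loops. ∎
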